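# What Must Be Logged for Statistical Inference on Adaptively Collected Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data collected by bandit algorithms are often analyzed later by someone who holds only a table of contexts, actions and outcomes. Methods that correct for adaptivity use more than this table: they need the action selection probability of each row, or the order of the rows. We show that some such information is necessary, and we determine how much information about time is enough.

First, the shuffled log of a two-phase Thompson sampler is asymptotically indistinguishable from an i.i.d. study with a different average treatment effect. Every permutation-invariant estimator that is root-$T$ consistent on i.i.d. data therefore has the same bias, of order $\sqrt d$ standard errors in a model with $d$ parameters.

Second, suppose that action probabilities lie in $[\pi_{\min},1-\pi_{\min}]$ and that each row records only which of $B$ time bins it came from. In stratified and Hölder models, the minimax error is $T^{-1/2}+(1-2\pi_{\min})^B\varepsilon_T$ up to logarithmic factors, where $\varepsilon_T$ is the rate for estimating the entire regression function. Root-$T$ inference thus has a sharp threshold at $\log d/\{2\log(1/(1-2\pi_{\min}))\}$ bins.

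Above this threshold, we construct adaptively weighted estimators for generalized linear models that are uniformly asymptotically normal and need neither propensities nor projected confidence regions. In fixed dimension, exactly calibrated inference on an average effect is possible if and only if $B\to\infty$.

## 1 Introduction

Bandit algorithms now assign treatments in mobile health (Liao et al., 2020), education (Rafferty et al., 2019) and public policy (Kasy and Sautmann, 2021). The resulting data are reused to estimate treatment effects and to fit outcome models. Zhang, Janson and Murphy (2021) showed that classical M-estimators can give invalid confidence regions on such data. They restored validity by weighting each observation with a function of its action selection probability, or propensity. Other methods do without propensities but process the observations in the order of collection. **Both approaches rely on information that an ordinary data table does not contain.**

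This information is often missing. A production system may not store its probabilities. When clinicians adjust their practice in response to earlier patients, there are no recorded probabilities at all. In released datasets, dates are commonly coarsened or removed. One might hope that this is only an inconvenience. If the model is correct, there is no confounding, and every action keeps a fixed positive probability, then perhaps a bias correction or a doubly robust estimator can recover the usual guarantees from the table alone.

In this work we show that no such method exists, and we find the time resolution at which the usual guarantees return.

1. Without timestamps, Thompson sampling data look like i.i.d. data from a different environment. The resulting bias can be neither detected nor removed (Theorem 1).
2. With $B$ time bins, the error in estimating one average effect is $(1-2\pi_{\min})^B$ times the error in estimating the whole regression function, until it reaches $T^{-1/2}$. This holds up to logarithmic factors, and the base of the exponential is exact (Theorem 2).
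3. Just above the resulting threshold, a weighted estimator is uniformly asymptotically normal for any single contrast in a generalized linear model (Theorem 3).
4. With a bounded number of bins, no asymptotically exact test of an average effect has local power, even with only two contexts (Theorem 4).

## 2 Problem Formulation

In round $t\le T$, an algorithm sees a context $X_t$, selects $A_t\in\{0,1\}$ and observes $Y_t=Y_t(A_t)$. The history $\mathcal H_{t-1}$ contains the earlier rows and any random numbers the algorithm has drawn.

**Condition 1 (Stochastic Environment).** The vectors $(X_t,Y_t(0),Y_t(1))$ are i.i.d. from a distribution $\mathcal P$.

**Condition 2 (Clipping).** For a fixed $\pi_{\min}\in(0,1/2)$, the probability $\mathbb P(A_t=1\mid\mathcal H_{t-1},X_t)$ always lies in $[\pi_{\min},1-\pi_{\min}]$.

Let $\Pi$ be the set of algorithms satisfying Condition 2. The analyst does not know which one was used. We write

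$$\rho=1-2\pi_{\min},\qquad B^*(d)=\frac{\log d}{2\log(1/\rho)},$$

so that $\rho^{B^*(d)}=d^{-1/2}$.

Divide the rounds into $B$ consecutive bins of $n=T/B$ rounds. The **binned log** $\mathcal D_B$ lists the rows $(X_t,A_t,Y_t)$ of each bin in uniformly random order. The algorithm may update within bins. Thus $\mathcal D_T$ is the ordered log and $\mathcal D_1$ is the ordinary data table. Every procedure that treats the rows symmetrically, including one that uses random folds or the ordinary bootstrap, is a randomized function of $\mathcal D_1$.

Let $\mu(x,a)=\mathbb E[Y_t(a)\mid X_t=x]$. Our main target is the average treatment effect $\psi=\mathbb E[\mu(X_t,1)-\mu(X_t,0)]$. We study two models with standard normal errors, and attach a dimension $d$ to each.

- **Stratified model.** The context is uniform on $\{1,\dots,K\}$ and $|\mu|\le1$. Here $d=2K$.
- **Hölder model.** The context is uniform on $[0,1]^{d_x}$, and each $\mu(\cdot,a)$ has Hölder-$\beta$ norm at most one, with $\beta>d_x/2$. Here $d=T^{d_x/(2\beta+d_x)}$.

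In both models, $\varepsilon_T=\sqrt{d/T}$ is the classical rate for estimating $\mu$ in $L^2$. On i.i.d. data, least squares on a sufficiently fine basis estimates $\psi$ at rate $T^{-1/2}$ without propensities.

Fix $\alpha\in(0,1/2)$. The minimax error $R_T(B)$ is the infimum of all $r$ for which some possibly randomized estimator satisfies

$$\sup_{\mathcal P}\ \sup_{\pi\in\Pi}\ \mathbb P_{\mathcal P,\pi}\big(|\hat\psi(\mathcal D_B)-\psi|>r\big)\le\alpha .$$

Positive constants $c,C$ may change from line to line. They may depend on $\alpha$, $\pi_{\min}$ and fixed model constants, but not on $T$, $d$ or $B$.

## 3 Inference from Binned Logs

### 3.1 Intuition: Thompson Sampling Imitates an I.I.D. Study

Consider $K$ strata with control means zero and treated means $\theta_j$ drawn independently from $\mathcal N(0,4K/T)$. In the **Thompson experiment**, the algorithm uses this prior and proceeds as follows.

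1. It flips fair coins for the first $M\sim\mathrm{Bin}(T,1/2)$ rounds.
2. It draws $\tilde\theta_j$ once from the posterior of each stratum and sets $s_j=\operatorname{sign}(\tilde\theta_j)$.
3. In the remaining rounds it treats in stratum $j$ with probability $(1+\rho s_j)/2$.

The pooled propensity score of stratum $j$ is $p_j=(2+\rho s_j)/4$.

A posterior draw has the same joint law with the data as the true parameter. We may therefore imagine that $\tilde\theta_j$ was drawn first and that the policy was fixed in advance. In this description, first-phase outcomes have mean $\tilde\theta_j$, and second-phase outcomes regress toward zero. Shuffling hides the change of mean and leaves a weighted average of the two phases. The second phase has more weight when $\tilde\theta_j>0$, so positive values are shrunk more than negative ones. The table then looks like a non-adaptive study of a worse treatment.

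To make this precise, call an experiment **i.i.d.** if it draws an environment and propensity scores before the first round, and then draws independent rows that are identically distributed within each bin.

**Theorem 1 (Imitation by Thompson Sampling).** *There is an i.i.d. experiment with $K$ strata and standard normal errors such that:*

*(i) The laws of $(\mathcal D_1,p_1,\dots,p_K)$ in this experiment and in the Thompson experiment are within total variation distance $CK/\sqrt T$.*

*(ii) The effect $\psi$ has variance at most $C/T$ in both experiments. Its mean is $0$ in the Thompson experiment and $-\Delta$ in the i.i.d. experiment, where*

$$\Delta=\frac{\rho\,\mathbb E|\xi|}{4-\rho^2}\sqrt{\frac KT},\qquad \xi\sim\mathcal N(0,1).$$

Let $K\to\infty$ with $K=o(\sqrt T)$, and take any estimator based on $(\mathcal D_1,p)$ that is uniformly root-$T$ consistent on i.i.d. data. In the i.i.d. experiment it equals $-\Delta+O_p(T^{-1/2})$. By (i), the same holds in the Thompson experiment, where consequently

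$$\hat\psi-\psi=-\Delta+O_p(T^{-1/2}).$$

All such estimators share this bias, whether they use regression, weighting by $p$, or a doubly robust score. An interval of width $O_p(T^{-1/2})$ around any of them has coverage tending to zero. No diagnostic computed from $(\mathcal D_1,p)$ can tell the two experiments apart.

### 3.2 Minimax Error for Every Number of Bins

Time bins allow the analyst to choose weights from earlier bins only. Consider a linear model with features $Z_t=\phi(X_t,A_t)$ and target $v^\top\theta$. Normalize the features to have second moment $I$ under fair coin flips. This policy plays the role of the stabilizing policy of Zhang, Janson and Murphy (2021). Condition 2 gives

$$(1-\rho)I\preceq\mathbb E[Z_tZ_t^\top\mid\mathcal H_{t-1}]\preceq(1+\rho)I. \tag{1}$$

Let $G_b$ be the average of $Z_tZ_t^\top$ in bin $b$. Starting from any estimate $\tilde\theta$, set

$$u_1=v,\qquad u_{b+1}=(I-G_b)u_b,\qquad \hat\psi=v^\top\tilde\theta+\sum_b\operatorname*{avg}_{t\in b}\,u_b^\top Z_t\,(Y_t-Z_t^\top\tilde\theta). \tag{2}$$

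The error is a martingale plus $u_{B+1}^\top(\tilde\theta-\theta)$. By (1), each bin shrinks $u_b$ by a factor of about $\rho$. The next theorem shows that no use of the data, linear or otherwise, achieves a smaller factor.

**Theorem 2 (Minimax Error).** *Consider the stratified model with $T\ge Cd\log^4(ed)$, or the Hölder model with $T\ge C$. For every $B$,*

$$c\left(1+\frac{\rho^B\sqrt d}{\log^2(ed)}\right)\ \le\ \sqrt T\,R_T(B)\ \le\ C\left(\sqrt{\min\{B,\log(ed)\}}+\rho^B\sqrt d\right).$$

*If $B\ge(1+\epsilon)B^*(d)$ with $\epsilon\in(0,1]$, then $\sqrt T R_T(B)\le C/\sqrt\epsilon$. In the stratified model with $d\le c\sqrt T$, we have $R_T(1)\asymp\sqrt{d/T}$.*

In particular, a bounded number of bins never permits root-$T$ estimation in a Hölder model, however large $\beta$ is.

The lower bound does not need the whole class $\Pi$. When $d\le\sqrt T$, it already holds for an analyst who is unsure only whether the data are i.i.d. or come from one specified algorithm. It continues to hold if she is given the pooled propensity score of every bin. Appendix C proves these statements, together with a version for logistic regression.

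### 3.3 Asymptotic Normality and Confidence Intervals

We now construct exactly calibrated intervals above the threshold, for general features.

**Condition 3 (Features).** The features $Z_t=\phi(X_t,A_t)\in\mathbb R^d$ have second moment $I$ under fair coin flips, and $\|\phi\|^2\le C_0d$.

The first requirement is a normalization. The second holds for stratum indicators and for piecewise polynomials.

**Condition 4 (Generalized Linear Mean).** We have $\mu(x,a)=g(\phi(x,a)^\top\theta^*)$, where $0\le g'\le C_0$, $|g''|\le C_0$ and $g'(\phi(x,a)^\top\theta^*)\ge1/C_0$.

This covers least squares, and logistic regression with success probabilities bounded away from zero and one.

**Condition 5 (Moments).** Given $(X_t,A_t)$, the error $e_t=Y_t-\mu(X_t,A_t)$ has variance at least $1/C_0$ and fourth moment at most $C_0$.

The target is $v^\top\theta^*$ with $\|v\|=1$. Fix $\epsilon\in(0,1]$ and a tuning constant $\tau>0$. Put $B_0=\lfloor\epsilon B/8\rfloor$ and $V=\tau B_0$.

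Let $\tilde\theta$ be the unweighted M-estimator on the first $B_0$ bins, which solves $\sum_t Z_t\{Y_t-g(Z_t^\top\theta)\}=0$. Write $\tilde e_t=Y_t-g(Z_t^\top\tilde\theta)$ and

$$H_b=\operatorname*{avg}_{t\in b}\,g'(Z_t^\top\tilde\theta)Z_tZ_t^\top .$$

Define $\hat H$ in the same way on bin $B_0+1$, but average over both actions at each observed context. Set $r_{B_0+1}=0$, and for $b>B_0+1$ let

$$u_b=\hat H^{-1}(r_{b-1}+I_bv),\qquad r_b=r_{b-1}+I_bv-H_bu_b .$$

Row $t$ of bin $b$ receives the weight $W_t=u_b^\top Z_t$, and we set $\hat\sigma_b^2=\operatorname{avg}_{t\in b}W_t^2\tilde e_t^2$. The indicator $I_b$ equals one if $b\le2B_0+1$ and the earlier $\hat\sigma_{b'}^2$ sum to less than $V$. With $k=\sum_bI_b$, the estimator and its standard error are

$$\hat\psi=v^\top\tilde\theta+\frac1{kn}\sum_{t>(B_0+1)n}W_t\tilde e_t,\qquad \widehat{\mathrm{se}}=\frac1k\sqrt{\frac Vn}.$$

The recursion adds one copy of the target per bin until a prespecified variance $V$ has been spent, which stabilizes the variance. It then uses the remaining bins to remove the imbalance $r_b$, which eliminates the nuisance parameters. Every quantity is a function of $\mathcal D_B$.

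**Theorem 3 (Uniform Asymptotic Normality).** *Assume Conditions 1–5 and $d^3=o(T)$. Let $B\to\infty$ with $(1+\epsilon)B^*(d)\le B\le T^{1/4}$. There is $\tau_0>0$, depending only on $C_0$ and $\pi_{\min}$, such that for each fixed $\tau\in(0,\tau_0]$,*

$$\frac{\hat\psi-v^\top\theta^*}{\widehat{\mathrm{se}}}\ \xrightarrow{D}\ \mathcal N(0,1),\qquad \widehat{\mathrm{se}}=O_p(T^{-1/2}),$$

*uniformly over environments, algorithms and unit vectors $v$.*

Thus $\hat\psi\pm z_{1-\alpha/2}\widehat{\mathrm{se}}$ is a uniformly exact asymptotic interval for a single contrast, with no projection step. The upper restriction on $B$ is harmless because bins can be merged.

### 3.4 Choice of the Number of Bins

When $d\to\infty$, Theorems 2 and 3 locate the required number of bins to first order. With $(1-\epsilon)B^*(d)$ bins, no estimator is uniformly root-$T$ consistent. With $(1+\epsilon)B^*(d)$ bins, normal inference is available.

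When $d$ is fixed, conservative root-$T$ intervals exist for every $B$, yet Theorem 3 still asks that $B\to\infty$. This requirement is also necessary.

**Theorem 4 (No Exact Tests with Finitely Many Bins).** *Fix $B$ and $K\ge2$ in the stratified model. Suppose that the rejection probability of a possibly randomized test based on $\mathcal D_B$ converges to $\alpha$, uniformly over $\pi\in\Pi$ and over environments with $\psi=0$. Then, for every $h\in\mathbb R^K$, its rejection probability also converges to $\alpha$ when $\mu(j,a)=ah_j/\sqrt T$ and actions are fair coin flips.*

Hence, for fixed $B$, no estimator of $\psi$ and standard error satisfy the conclusion of Theorem 3.

## 4 Related Work

Hadad et al. (2021), Zhang, Janson and Murphy (2021), Bibaut et al. (2021) and Zhan et al. (2021) obtain normal limits by weighting with known propensities. Leiner et al. (2025, 2026) and Guo and Xu (2026) extend this approach to misspecified models and general functionals. Deshpande et al. (2018) and Khamaru et al. (2025) avoid propensities by using the order of the rows. Zhang, Janson and Murphy (2020) use batch labels, but require the policy to be constant within a batch. Our bins have no relation to the algorithm's update times.

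Classical estimators remain valid when the design is stable (Lai and Wei, 1982; Shen et al., 2026). Zhang and van der Laan (2025) need only the time-averaged policy, a feature they motivate by operational and privacy constraints. They assume convergence and entropy conditions on that policy. Theorem 1 shows that pooled propensities alone are insufficient without restrictions of this kind. The self-normalized bound of Abbasi-Yadkori et al. (2011) uses only $\mathcal D_1$ and needs no stability, at the cost of a factor $\sqrt d$. Theorem 2 shows that every method using only $\mathcal D_1$ must pay this factor in the worst case.

The negative bias of bandit sample means is studied by Nie et al. (2018) and Shin et al. (2019). Mikusheva and Sølvsten (2023) show that feedback biases least squares when there are many regressors. These results concern particular estimators. The lower bounds of Lattimore (2023), Lin et al. (2023) and Khamaru et al. (2025) concern ordered data without a fixed clipping level.

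The closest conceptual precedents are Robins and Ritov (1997), who show that propensities are needed when the regression function is unrestricted, and Chamberlain (2022), who shows that feedback can destroy identification in short panels. Our obstruction holds at every finite smoothness level, with many observations per stratum, and with the pooled propensity score known.

Several ingredients come from earlier work. Recursion (2) is a block version of the decorrelation of Deshpande et al. (2018), and its product remainder resembles that of higher-order influence functions (Robins et al., 2008). Stopping at a fixed amount of information goes back to Lai and Siegmund (1983). Section 3.1 uses the probability matching property of posterior sampling (Russo and Van Roy, 2014). Our lower bounds use the standard comparison of two priors (Tsybakov, 2009). To our knowledge, the imitation constructions, the exact exponential rate and the resulting threshold are new.

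## 5 Numerical Illustration

In the i.i.d. experiment of Theorem 1, the stratified difference in means has asymptotic standard error $4/\sqrt{(4-\rho^2)T}$. The table reports $\Delta$ in these units, together with $B^*(2K)$. The entries are evaluated from the asymptotic formulas and are not simulation results.

| Strata $K$ | Bias, $\pi_{\min}=0.05$ | $B^*$, $\pi_{\min}=0.05$ | Bias, $\pi_{\min}=0.2$ | $B^*$, $\pi_{\min}=0.2$ |
|---|---|---|---|---|
| 25 | 0.50 | 18.6 | 0.31 | 3.8 |
| 100 | 1.01 | 25.1 | 0.63 | 5.2 |
| 400 | 2.01 | 31.7 | 1.25 | 6.5 |

Neither quantity depends on $T$. The threshold grows slowly with the size of the model, and roughly as $1/\pi_{\min}$ when exploration is reduced.

## 6 Discussion

**What to log.** When outcome means are bounded, inverse weighting with row-level propensities is root-$T$ consistent without timestamps. If propensities are unavailable, about $B^*(d)$ time bins give the same rate. This takes only $\log_2\log d+O(1)$ bits per row. An analyst who has neither needs further assumptions about how treatments were assigned.

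**Limitations.** We treat two actions. The upper bounds hold for general features, whereas the lower bounds are proved for stratified and Hölder models. For $B>1$, the algorithm in the lower bound is constructed for the proof and does not aim to minimize regret. The lower bounds do not apply to an analyst who knows exactly which algorithm was run.

**Open questions.** Logarithmic gaps remain in Theorem 2, and we have not optimized the variance in Theorem 3. It would also be useful to know the threshold for each given feature map.

# Appendix

## A Definitions and Helpful Results

Write $\mathrm{TV}$ for total variation distance and $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}\le\mathsf H$, and that both $\mathrm{TV}$ and $\mathsf H^2$ are subadditive over products. Suppose two laws share the marginal of some variable and are product measures given that variable. Then

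$$\mathrm{TV}\le\sum_j\mathbb E\,\mathrm{TV}_j,\qquad \mathrm{TV}\le\Big(\sum_j\mathbb E\,\mathsf H_j^2\Big)^{1/2}, \tag{3}$$

where the distances on the right are between the conditional laws of the $j$th factors.

**Lemma 1.** *Let $M_1,\dots,M_n$ be adapted positive semidefinite $d\times d$ matrices with $\|M_t\|\le C_1d$ and $\|\mathbb E[M_t\mid\mathcal H_{t-1}]\|\le C_1$. There is $c>0$, depending only on $C_1$, such that for $0<x\le1$,*

$$\mathbb P\Big(\Big\|\frac1n\sum_t\{M_t-\mathbb E[M_t\mid\mathcal H_{t-1}]\}\Big\|\ge x\Big)\le2d\exp(-cnx^2/d).$$

This is the matrix Freedman inequality (Tropp, 2011, Theorem 1.2), with increments bounded by $C_1d$ and predictable variation at most $nC_1^2d$.

## B Proof of Theorem 1

Put $\bar m=T/(4K)$, so the prior is $\mathcal N(0,1/\bar m)$. The *record* of a stratum consists of its row counts by phase and action, its sign $s$, and its treated outcomes in random order. Control outcomes are independent standard normals, so $(\mathcal D_1,p)$ can be generated from the records.

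Because $M$ is binomial, the counts by stratum and phase are multinomial, and the records are independent given the stratum sizes. We change the law of each record twice, each time at expected squared Hellinger distance $O(1/\bar m)$. Part (i) then follows from (3).

Fix a stratum. Let $m$ and $m'$ be its numbers of treated rows in the two phases, and let $N=m+m'$.

**Step 1: The residuals carry almost no information.** Condition on the phase sizes and on $m$. Let $f_N$ be the joint density of $N$ treated outcomes with $\theta$ integrated out. Let $q_s(x)$ be the probability of sign $s$ when the first-phase treated mean is $x$. The density of the record is

$$\mathbb P(m'\mid s)\,f_N(y)\,\hat q_s(y),\qquad \hat q_s(y)=\operatorname*{avg}_{|I|=m}q_s(\bar y_I).$$

For $0<m<N$, write $\bar y_I=\bar y+\omega\langle w_I,y\rangle$, where $\omega^2=1/m-1/N$ and $w_I$ is a unit vector orthogonal to the constant vector. Under $f_N$, the residuals are standard Gaussian on this orthogonal subspace and are independent of $\bar y$. Hence

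$$Q_s(\bar y):=\mathbb E_{f_N}[\hat q_s\mid\bar y]=\mathbb E_\xi\,q_s(\bar y+\omega\xi).$$

Let $a_l$ be the coefficients of $\xi\mapsto q_s(\bar y+\omega\xi)$ in the orthonormal Hermite basis. For independent uniform subsets $I,I'$, permutation symmetry gives

$$\mathbb E\langle w_I,w_{I'}\rangle=0,\qquad \mathbb E\langle w_I,w_{I'}\rangle^2=\frac1{N-1}.$$

Since $\sum_la_l^2=\mathbb E_\xi q_s^2\le Q_s$, we obtain

$$\operatorname{Var}_{f_N}(\hat q_s\mid\bar y)=\sum_{l\ge1}a_l^2\,\mathbb E\langle w_I,w_{I'}\rangle^l\le\frac{Q_s(\bar y)}{N-1}.$$

Replace $\hat q_s$ by $Q_s$. Nothing changes if $m=0$ or $m'=0$. Otherwise we use $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ and $1/(N-1)\le3/(m+1)$. The expected squared Hellinger distance is at most $6\,\mathbb E(m+1)^{-1}\le6/\bar m$.

The new law keeps the joint distribution of the counts, $s$ and $\bar y$, and redraws the residuals independently.

**Step 2: The mean can be attributed to the environment.** Given $m$, the posterior draw $\tilde\theta$ has the prior distribution. Given $\tilde\theta$ and $m$, the first-phase treated outcomes are i.i.d. $\mathcal N(\tilde\theta,1)$. Thus, given $\tilde\theta$ and positive counts $m,m'$, the two phase means can be written as

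$$\bar y_1=\tilde\theta+\frac{\xi_1}{\sqrt m},\qquad \bar y_2=\frac{m\bar y_1}{\bar m+m}+\frac{\xi_2}{\sqrt{\bar m+m}}+\frac{\xi_3}{\sqrt{m'}},$$

with independent standard normals $\xi_i$. Put $a=m/N$. Since $1/N=a^2/m+(1-a)^2/m'$, we get $\bar y\sim\mathcal N(\kappa\tilde\theta,\ \varsigma^2+1/N)$, where

$$\kappa=a+(1-a)\frac m{\bar m+m},\qquad \varsigma^2=\frac{\kappa^2-a^2}m+\frac{(1-a)^2}{\bar m+m}>0 .$$

The law from Step 1 is therefore generated by drawing $\theta'\sim\mathcal N(\kappa\tilde\theta,\varsigma^2)$, and then drawing all treated outcomes i.i.d. from $\mathcal N(\theta',1)$.

**Step 3: Removing the dependence on the counts.** Given $\tilde\theta$, the counts $m$ and $m'$ are binomial with means $\bar m$ and $(1+\rho s)\bar m$. Let $\bar\kappa_s$ and $\bar\varsigma_s^2$ be the values of $\kappa$ and $\varsigma^2$ at these means, and use them to draw $\theta'$.

Near this point, $\kappa$ and $\bar m\varsigma^2$ are smooth functions of $(m,m')/\bar m$, and $\bar m\varsigma^2$ is bounded away from zero. The conditional squared Hellinger distance is thus at most

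$$C(1+\bar m\tilde\theta^2)\,\frac{(m-\bar m)^2+(m'-(1+\rho s)\bar m)^2}{\bar m^2}.$$

Away from this point, including at zero counts, the same bound holds because $\mathsf H^2\le2$. Its expectation is $O(1/\bar m)$.

The pairs $(s_j,\theta_j')$ can now be drawn before any data. Given these pairs, the shuffled rows are i.i.d. with propensities $p_j$ and treated means $\theta_j'$. This proves (i).

For (ii), we have $\bar\kappa_s=\frac12+\frac1{2(2+\rho s)}$, so

$$\mathbb E\theta'=(\bar\kappa_+-\bar\kappa_-)\,\mathbb E\max(\tilde\theta,0)=-\frac{\rho}{4-\rho^2}\,\mathbb E|\xi|\sqrt{K/T}.$$

In both experiments, $\psi$ is the average of $K$ independent variables of variance $O(K/T)$. ∎

## C Proof of Theorem 2

### C.1 Imitation with Any Number of Bins

Partition the context space into $K$ cells of equal probability. Let $f_j$ be supported on cell $j$ and take values in $[0,1]$, with the law of $f_j(X)$ the same for all $j$. Put $\mu(x,a)=a\sum_j\theta_jf_j(x)$ and $\nu=T/K$. We treat two cases together.

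- *Gaussian.* The errors are standard normal, and $\Gamma=\mathcal N(0,1/\nu)$.
- *Binary.* The $f_j$ are indicators, outcomes are coded as $\pm1/2$, and $\Gamma$ is the law of $\mathrm{Beta}(\nu/2,\nu/2)-1/2$.

In both cases $\Gamma$ is symmetric. For $\nu\ge1$ and $q\ge2$, it satisfies $\nu\mathbb E\theta^2\ge1/8$ and $\|\theta\|_q\le C\sqrt{q/\nu}$. In the binary case these follow from $4\theta^2\sim\mathrm{Beta}(1/2,\nu/2)$. Under a design that is independent of $\theta$, conjugacy gives

$$\Big(\nu+\sum_tA_tf_j(X_t)^2\Big)\,\mathbb E[\theta_j\mid\text{rows}]=\sum_tA_tf_j(X_t)Y_t. \tag{4}$$

**Proposition 1.** *Let $\gamma\in(0,1)$ and $\Lambda=\log(eKB)$, and suppose $\nu\ge B^2\Lambda$. There is a prior $\Gamma'$ with $d\Gamma'/d\Gamma\le5/4$ and*

$$\mathbb E_{\Gamma'}\theta\le-\frac{c_\gamma\,\rho^B}{B\sqrt{\nu\Lambda}},$$

*where $c_\gamma>0$ depends only on $\gamma$, together with three experiments:*

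- *Experiment 0 draws the $\theta_j$ i.i.d. from $\Gamma$ and runs one algorithm in $\Pi$ that does not depend on $\theta$.*
- *Experiment 1 draws the $\theta_j$ i.i.d. from $\Gamma'$ and runs an algorithm in $\Pi$ that depends on $\theta$ but never uses outcomes.*
- *Experiment 2 is an i.i.d. experiment whose $\theta_j$ are i.i.d. from $\Gamma'$.*

*The laws of $\mathcal D_B$, jointly with the pooled propensity scores defined below, satisfy $\mathrm{TV}(0,1)\le\gamma$ and $\mathrm{TV}(1,2)\le\gamma K/\sqrt T$.*

**Proof.**

**Step 1: A reference experiment.** Put

$$\eta=\frac1{2B},\qquad\rho_0=(1-\eta)\rho,\qquad p(s)=\frac{1+\rho_0s}2,\qquad\lambda(s)=\frac{1-\rho_0s}2\qquad(s=\pm1).$$

Then $\rho_0^B\ge\rho^B/2$, and

$$\sum_s\lambda(s)(-s)=\rho_0,\qquad\sum_s\lambda(s)\,s\,p(s)=0. \tag{5}$$

Under the reference law $Q$, draw all $\theta_j\sim\Gamma$ and all signs $s_{bj}\sim\lambda$ independently. In bin $b$, draw $n$ i.i.d. rows, each labelled *pilot* with probability $\eta$. A pilot row is treated with probability $1/2$. Any other row in cell $j$ is treated with probability $(1+\rho s_{bj})/2$.

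In time, the pilot rows come first, so each bin begins with a pilot phase of length $\mathrm{Bin}(n,\eta)$. The analyst sees the unlabelled rows in their original random order, together with the pooled propensity scores $p(s_{bj})$.

**Step 2: Changes of measure that an algorithm can implement.** Fix a cell and drop the index $j$. Let $z_0$ be an odd function of $\theta$. For $b\ge1$, let $z_b$ be a symmetric function of the cell's pilot rows in bin $b$, possibly depending on $\theta$. Let $\bar z_b$ be $z_b$ clipped to $[-a,a]$, where $a=1/(4B)$. For $0\le b\le B$, define

$$L_b=1-\rho_0^{B-b}\Big(\prod_{i=1}^b(-s_i)\Big)\Big(\bar z_0+\sum_{i=1}^bp(s_i)\bar z_i\Big).$$

Then $1/2\le L_b\le3/2$. By (5), $\sum_{s_b}\lambda(s_b)L_b=L_{b-1}$.

Draw $\theta$ from $L_0\,d\Gamma$, which is a probability measure because $z_0$ is odd. At the end of pilot phase $b$, choose $s_b$ with probability $\lambda(s_b)L_b/L_{b-1}$. This uses only information available at that time. Doing so independently in each cell defines an algorithm in $\Pi$. By telescoping, the resulting experiment has density $\prod_jL_{B,j}$ with respect to $Q$.

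Condition on the cell membership of all rows. The cells are then independent under $Q$, and each $L_{B,j}$ has conditional mean one. Hence the memberships keep their law under the change of measure, and the cells remain conditionally independent.

**Step 3: The three experiments.** With sums over the pilot rows of bin $b$, put

$$S_b=4B\sum A_tf(X_t)Y_t,\qquad U_b=4B\sum A_tf(X_t)^2.$$

Let $\delta=c_1/(B\sqrt{\nu\Lambda})$ for a small constant $c_1$, and make the following choices.

| Experiment | $z_0$ | $z_b$ for $b\ge1$ |
|---|---|---|
| 0 | $0$ | $\delta S_b$ |
| 1 | $\delta\nu\theta$ | $\delta\theta U_b$ |
| 2 | $\delta\nu\theta$ | $\delta\theta\,\mathbb E_QU_b$ |

Experiments 0 and 1 have the stated form. In Experiment 2 the density depends only on $(\theta,s)$, so it is an i.i.d. experiment. Experiments 1 and 2 share the prior $d\Gamma'=(1-\rho_0^B\bar z_0)\,d\Gamma$.

**Step 4: An exact identity before clipping.** Let $\mathcal O$ denote what the analyst sees. Under $Q$, given $\mathcal O$ and $\theta$, a treated row of the cell in bin $b$ is a pilot row with probability

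$$\frac{\eta/2}{p(s_b)}=\frac1{4Bp(s_b)}.$$

Averaging over the labels and then using (4),

$$\mathbb E_Q\Big[\sum_bp(s_b)S_b\ \Big|\ \mathcal O\Big]=\sum_{t=1}^TA_tf(X_t)Y_t=\mathbb E_Q\Big[\nu\theta+\theta\sum_bp(s_b)U_b\ \Big|\ \mathcal O\Big].$$

The signs are part of $\mathcal O$. Without clipping, $\mathbb E_Q[L_B\mid\mathcal O]$ would therefore be identical in Experiments 0 and 1.

**Step 5: The effect of clipping.** Let $q=\Lambda+1$. The number $N$ of treated pilot rows in one cell and bin is binomial with mean $\nu/(4B^2)$. Hence

$$\|N\|_q\le C(\mathbb EN+q)\le C\nu/B^2.$$

Under $Q$, this count is independent of $\theta$, and the errors are conditionally 1-sub-Gaussian. Therefore

$$\|S_b\|_q\le4B\big(\|\theta\|_q\|N\|_q+C\sqrt q\,\|N\|_q^{1/2}\big)\le C\sqrt{q\nu}.$$

The same final bound holds for $\theta U_b$, $\theta\,\mathbb EU_b$ and $\nu\theta$. Every $z$ in the table thus satisfies $\|z\|_q\le C_2c_1a$ for an absolute constant $C_2$, and

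$$\mathbb E_Q|z-\bar z|\le a^{1-q}\|z\|_q^q\le a(C_2c_1)^q.$$

If $C_2c_1\le1/e$, Step 4 and (3) give

$$\mathrm{TV}(0,1)\le K(B+1)a(C_2c_1)^q\le C_2c_1.$$

Next, $\operatorname{Var}_Q(U_b)\le16B^2\mathbb EN=4\nu$, and $U_b$ is independent of $\theta$. Clipping is a contraction, so the densities $L_B$ of Experiments 1 and 2 differ by at most $2B\delta$ in $L^2(Q)$. Both densities are at least $1/2$. Their expected squared Hellinger distance is thus at most $2B^2\delta^2\le2c_1^2/\nu$. By (3),

$$\mathrm{TV}(1,2)\le\sqrt2\,c_1K/\sqrt T.$$

**Step 6: The shift in the prior mean.** Since $|z_0-\bar z_0|\le z_0^2/a$, for small $c_1$ we have

$$\mathbb E_\Gamma[\theta\bar z_0]\ge\delta\nu\,\mathbb E\theta^2-\frac{\delta^2\nu^2}a\,\mathbb E|\theta|^3\ge\delta\Big(\frac18-Cc_1\Big)\ge\frac\delta{16}.$$

Thus $\mathbb E_{\Gamma'}\theta=-\rho_0^B\,\mathbb E_\Gamma[\theta\bar z_0]\le-\rho^B\delta/32$. Choosing $c_1$ small in terms of $\gamma$ completes the proof. ∎

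### C.2 Lower Bound

Compare constant effects $0$ and $c/\sqrt T$ under fair coin flips. The Kullback–Leibler divergence is $c^2/4$, so the two-point argument gives $R_T(B)\ge c/\sqrt T$. This proves the claim when $B>B^*(d)$.

Suppose now that $B\le B^*(d)$, and fix $\gamma<(1-2\alpha)/5$. We apply Proposition 1.

In the stratified model, take the $f_j$ to be indicators. By a union bound, both priors satisfy $|\mu|\le1$ with probability at least $1-\gamma$.

In the Hölder model, use $K=l^{d_x}$ cubes, where $l=\lfloor c(T/\log T)^{1/(2\beta+d_x)}\rfloor$. Take the $f_j$ to be rescaled copies of a fixed smooth bump supported inside the unit cube. Under both priors, $\max_j|\theta_j|\le2\sqrt{\log T/\nu}$ with probability tending to one. On this event the Hölder norm is at most $Cl^\beta\max_j|\theta_j|\le1$, provided $c$ is small.

In both models $\nu\ge B^2\Lambda$ and $K\ge cd/\log(ed)$, and $\psi$ is a fixed positive multiple of $K^{-1}\sum_j\theta_j$. It has variance $O(1/T)$ in Experiments 0 and 1. Its means are $0$ and $-\Delta_B$, where

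$$\Delta_B\ge\frac{c\,\rho^B}{\log^2(ed)}\sqrt{\frac dT}.$$

By Chebyshev's inequality, $\psi$ is within $C/\sqrt T$ of its mean except with probability $\gamma$.

Suppose an estimator attains radius $r$ with $r+C/\sqrt T<\Delta_B/2$. The event $\{\hat\psi>-\Delta_B/2\}$ then has probability at least $1-\alpha-2\gamma$ in Experiment 0, and at most $\alpha+2\gamma$ in Experiment 1. This contradicts $\mathrm{TV}(0,1)\le\gamma$. Hence $R_T(B)\ge\Delta_B/2-C/\sqrt T$. Combined with $R_T(B)\ge c/\sqrt T$, this proves the lower bound.

If $K\le\sqrt T$, Experiment 2 may replace Experiment 1 after decreasing $\gamma$. If $B=1$ and $d\le c\sqrt T$ in the stratified model, the same argument with Theorem 1 gives $R_T(1)\ge c\sqrt{d/T}$.

**Logistic regression.** In the binary case, consider the average log odds ratio $K^{-1}\sum_j\ell(\theta_j)$, where $\ell(\theta)=\operatorname{logit}(1/2+\theta)$. This is a linear contrast in a saturated logistic model. The function $\ell$ is odd, satisfies $\ell(\theta)\ge4\theta$ for $\theta\ge0$, and has second moment $O(1/\nu)$ under $\Gamma$. The shift in Step 6 is therefore at least four times as large for this target, and its variance is still $O(1/T)$. The same lower bound follows. When $K^3=o(T)$, all success probabilities lie in $[1/4,3/4]$ with probability tending to one, so the bound applies within the class covered by Theorem 3.

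### C.3 Upper Bound

**Lemma 2.** *Assume Conditions 1–3. Suppose $|\mu-\phi^\top\theta|\le\zeta$ and that the errors have conditional variance at most one. Apply (2) to $J$ consecutive groups of bins, where group $j$ has $n_j\ge CdJ^2\log(edJ)$ rows. For any estimate $\tilde\theta$, with probability at least $1-\alpha/2$,*

$$|\hat\psi-v^\top\theta|\le C\|v\|\bigg\{\Big(\sum_{j=1}^J\frac{\rho^{2(j-1)}}{n_j}\Big)^{1/2}+\zeta+\rho^J\|\tilde\theta-\theta\|\bigg\}.$$

*Moreover, least squares on all rows has error at most $C(\sqrt{d/T}+\zeta)$ with probability at least $1-\alpha/2$.*

**Proof.** By (1) and Lemma 1, $\|I-G_j\|\le\rho(1+1/J)$ for all $j$, except with probability $\alpha/4$. On this event $\|u_j\|\le3\rho^{j-1}\|v\|$ for $j\le J+1$. Since $\sum_jG_ju_j=v-u_{J+1}$,

$$\hat\psi-v^\top\theta=u_{J+1}^\top(\tilde\theta-\theta)+\sum_j\operatorname*{avg}_{t\in j}\,u_j^\top Z_t\{\mu(X_t,A_t)-Z_t^\top\theta\}+\sum_j\operatorname*{avg}_{t\in j}\,u_j^\top Z_te_t.$$

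The first term has the stated bound. The second is at most $\zeta\sum_j(u_j^\top G_ju_j)^{1/2}\le C\zeta\|v\|$ in absolute value.

In the third term, replace $u_j$ by zero whenever its norm exceeds $3\rho^{j-1}\|v\|$. This replacement depends only on earlier groups. The result is a martingale with variance at most $18\|v\|^2\sum_j\rho^{2(j-1)}/n_j$, and Chebyshev's inequality applies.

For least squares, Lemma 1 bounds the sample Gram matrix below by $(1-\rho)I/2$, except with probability $\alpha/4$. Martingale orthogonality gives $\mathbb E\|T^{-1}\sum_tZ_te_t\|^2\le2d/T$. The approximation error contributes at most $C\zeta$, because least squares is a projection in the empirical norm. ∎

**Choice of features.** In both models take $v=\mathbb E[\phi(X,1)-\phi(X,0)]$, which has norm at most $2$.

In the stratified model, use normalized indicators, for which $\zeta=0$, and let $\tilde\theta$ be least squares.

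In the Hölder model, use orthonormal piecewise polynomials of degree $\lfloor\beta\rfloor$ on dyadic cubes of side of order $T^{-1/(2\beta)}$. Then $\zeta\le CT^{-1/2}$, and the number of features is of order $T^{d_x/(2\beta)}$, a power of $T$ below one. Obtain $\tilde\theta$ by least squares on the nested subspace with side of order $T^{-1/(2\beta+d_x)}$.

In both cases, Lemma 2 gives $\|\tilde\theta-\theta\|\le C\sqrt{d/T}$, with $d$ as defined in Section 2.

**Choice of groups.** Put $J=\min\{B,\max(1,\lfloor B^*(d)\rfloor)\}$ and use groups of $\lfloor B/J\rfloor$ bins. Then $n_j\ge T/(2J)$, so the size requirement of Lemma 2 holds. Also $\rho^J\sqrt d\le\rho^B\sqrt d+1/\rho$. This gives the general upper bound.

Finally, suppose $B\ge(1+\epsilon)B^*(d)$. If $B^*(d)<1$, one group suffices. Otherwise take $J=\lfloor B^*(d)\rfloor$, and let group $j$ contain

$$\Big\lfloor\frac{B}{(1+\epsilon)J}\Big\rfloor+\Big\lfloor\frac{\epsilon B(1-\rho)\rho^{j-1}}{1+\epsilon}\Big\rfloor$$

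bins. At most $B$ bins are used, and $n_j\ge\max\{T/(4J),\,c\epsilon\rho^{j-1}T\}$. Lemma 2 now gives error at most $C/\sqrt{\epsilon T}$. ∎

## D Proof of Theorem 3

It suffices to argue along an arbitrary sequence of environments, algorithms and unit vectors. Constants may now depend on $\epsilon$ and $\tau$ unless stated otherwise. Note that $B_0\asymp V\asymp B$ and $nV\asymp T$.

**Step 1: The initial estimator.** On the first $B_0$ bins, the average score at $\theta^*$ has norm $O_p(\sqrt{d/T})$ by martingale orthogonality. By Lemma 1, the Gram matrix is at least $(1-\rho)I/2$ with probability tending to one.

On a ball of radius $c/\sqrt d$ around $\theta^*$, Conditions 3 and 4 give $g'(\phi^\top\theta)\ge1/(2C_0)$. The criterion whose gradient is the score is concave everywhere and strongly concave on this ball. Since $\sqrt{d/T}=o(d^{-1/2})$, its maximizer exists with probability tending to one, and

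$$D:=\tilde\theta-\theta^*\quad\text{satisfies}\quad\|D\|=O_p(\sqrt{d/T}).$$

**Step 2: Contraction.** Condition on the first $B_0$ bins. Let $\tilde H$ be the expectation of $g'(Z^\top\tilde\theta)ZZ^\top$ under fair coin flips. When $\tilde\theta$ lies in the ball of Step 1, the eigenvalues of $\tilde H$ lie in $[1/(2C_0),C_0]$.

The summands of $\hat H$ have mean $\tilde H$. The summands of each $H_b$ have conditional means between $(1-\rho)\tilde H$ and $(1+\rho)\tilde H$. Put $\bar\rho=\rho^{1/(1+\epsilon/3)}\in(\rho,1)$. Since $d\log(dB)/n\to0$, Lemma 1 shows that with probability tending to one,

$$cI\preceq\hat H\preceq CI,\qquad\max_{b>B_0+1}\|I-\hat H^{-1/2}H_b\hat H^{-1/2}\|\le\bar\rho .$$

On this event,

$$\|\hat H^{-1/2}r_b\|\le\bar\rho\big(\|\hat H^{-1/2}r_{b-1}\|+I_b\|\hat H^{-1/2}v\|\big).$$

Thus $\|r_b\|$ and $\|u_b\|$ are bounded by a constant. They are $O(\bar\rho^{\,j})$ in the $j$th bin after the last one with $I_b=1$. For large $B$, the number of such later bins is at least $(1-\epsilon/3)B\ge(1+\epsilon/3)B^*(d)$. Hence

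$$\|r_B\|\le Cd^{-1/2}. \tag{6}$$

In the moment calculations below, replace $u_b$ by zero if it exceeds its constant bound. This replacement is predictable and changes nothing with probability tending to one.

**Step 3: The variance stabilizes.** Let $\sigma_b^2=\operatorname{avg}_{t\in b}\mathbb E[W_t^2e_t^2\mid\mathcal H_{t-1}]$. By (1) and Conditions 3 and 5,

$$c\|u_b\|^2\le\sigma_b^2\le C\|u_b\|^2,\qquad\mathbb E[W_t^4e_t^4\mid\mathcal H_{t-1}]\le Cd.$$

Also $|\tilde e_t-e_t|\le C\sqrt d\,\|D\|$. Conditionally on the first $B_0$ bins, therefore,

$$\mathbb E|\hat\sigma_b^2-\sigma_b^2|\le C\big(\sqrt{d/n}+\sqrt d\,\|D\|+d\|D\|^2\big).$$

It follows that $\sum_b|\hat\sigma_b^2-\sigma_b^2|=o_p(V)$.

Summing the recursion over the first $j\le k$ weighted bins gives $\|\sum H_bu_b-jv\|\le C$. By the Cauchy–Schwarz inequality, the variances $\sigma_b^2$ of these bins sum to at least $c_3j$ once $j$ is large. Here $c_3$ depends only on $C_0$ and $\pi_{\min}$.

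Take $\tau_0=c_3/2$. If $k=B_0$, the first $B_0-1$ estimated variances sum to less than $V\le c_3B_0/2$, and this event has vanishing probability. So, with probability tending to one, $k<B_0$ and the estimated variances first reach $V$ in the $k$th weighted bin. That bin and all later bins contribute $O(1)$ to $\sum_b\sigma_b^2$. Consequently

$$V^{-1}\sum_b\sigma_b^2\xrightarrow{P}1. \tag{7}$$

Moreover $V\le Ck+o_p(V)$, so $\widehat{\mathrm{se}}=O_p(T^{-1/2})$.

**Step 4: Expansion.** Taylor's theorem gives

$$\tilde e_t=e_t-g'(Z_t^\top\tilde\theta)Z_t^\top D+R_t,\qquad|R_t|\le C(Z_t^\top D)^2.$$

Since $\sum_bH_bu_b=kv-r_B$,

$$\frac{\hat\psi-v^\top\theta^*}{\widehat{\mathrm{se}}}=\frac{\sum_tW_te_t}{\sqrt{nV}}+\sqrt{\frac nV}\,r_B^\top D+\frac{\sum_tW_tR_t}{\sqrt{nV}}.$$

The second term is $O_p(1/B)$ by (6). We have $\mathbb E[|W_tR_t|\mid\mathcal H_{t-1}]\le C\sqrt d\,\|D\|^2$, so the third term is $O_p(\sqrt{d^3/T})$.

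The first term is a sum of martingale differences. Their conditional variances sum to $1+o_p(1)$ by (7), and their fourth moments sum to $O(d/T)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1, with constant limiting variance) completes the proof. ∎

## E Proof of Theorem 4

All control means are zero in this proof. Let $p=(p_{bj})$ be a fixed array with entries in $[\pi_{\min},1-\pi_{\min}]$, and let $h=(h_{bj})$ be a fixed real array. Let $F_T(p,h)$ be the rejection probability when rows are independent and, in bin $b$, stratum $j$ has propensity $p_{bj}$ and treated mean $h_{bj}/\sqrt T$. The time-varying means are only a device for the proof.

We prove the following statement by downward induction on $b$.

> $(\mathrm S_b)$ If $p$ equals $1/2$ in bins $b,\dots,B$, then changing $h$ in those bins changes $F_T(p,h)$ by $o(1)$.

Statement $(\mathrm S_{B+1})$ is vacuous. Statement $(\mathrm S_1)$ implies the theorem, by comparison with $h=0$. Assume $(\mathrm S_{b+1})$, and fix a stratum $j$ and an array $p$ as in $(\mathrm S_b)$.

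**Step 1: Two continuations must agree.** Take $w\in\mathbb R^K$ with $\sum_iw_i=0$. The environment with treated means $w/\sqrt T$ has $\psi=0$.

Split bin $b$ after $\mathrm{Bin}(n,1/2)$ rounds, and follow $p$ until the split. After the split, continuation 0 flips fair coins. Continuation 1 does the same, except that it treats with probability $(1+\rho)/2$ in stratum $j$ for the rest of bin $b$.

Let $E_T$ be the difference between the conditional rejection probabilities of continuations 1 and 0 in this environment, given the history at the split. One algorithm in $\Pi$ selects continuation 1 exactly when $E_T>0$. Another does so exactly when $E_T<0$. Their rejection probabilities differ by $\mathbb E|E_T|$, so $\mathbb E|E_T|\to0$.

**Step 2: Changing the past.** Before the split, change the treated means to $h_{b'}/\sqrt T$ in each bin $b'<b$, and to $(2h_b-w)/\sqrt T$ in bin $b$. Leave the means after the split unchanged. The likelihood ratio of this change has bounded second moment, because at most $T$ Gaussian means move by $O(T^{-1/2})$. Since $|E_T|\le1$, we still have $\mathbb E|E_T|\to0$. Thus the two continuations still have the same rejection probability up to $o(1)$.

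**Step 3: Identifying the two laws.** Under either continuation, the shuffled rows of bin $b$ are i.i.d. The treated outcomes in each stratum follow a mixture of two normals with means of order $T^{-1/2}$. The $\chi^2$ divergence of such a mixture from the unit-variance normal with the same mean is $O(T^{-2})$. Replacing all these mixtures by normals therefore costs $o(1)$ in total variation.

Under continuation 0, bin $b$ then has propensities $1/2$ and local means $h_b$. Continuation 1 differs only in stratum $j$, where the propensity is $(2+\rho)/4$ and the local mean is

$$\frac{2h_{bj}+\rho w_j}{2+\rho}. \tag{8}$$

Under both continuations, the later bins have propensities $1/2$ and local means $w$. By $(\mathrm S_{b+1})$, these later means can be reset to any fixed values at cost $o(1)$.

It follows that, up to $o(1)$, $F_T(p,h)$ depends on $(h_{bj},w)$ only through (8). Since $K\ge2$, the value $w_j$ is arbitrary, so any change in $h_{bj}$ can be offset by a change in $w_j$. Hence changing $h_{bj}$ alters $F_T(p,h)$ by $o(1)$. Applying this to each stratum in turn proves $(\mathrm S_b)$. ∎
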